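# How Fast Must a Reused Sample Path Grow?

Claude

*Autonomous unpublished manuscript*

**Abstract** A variable-number sample-path method takes its $k$th step on the average over the first $N_k$ terms of one random sequence. We determine how fast $N_k$ must grow if convergence is to be guaranteed without reference to the dimension. We assume that the sample functions have $L$-Lipschitz gradients, the gradient noise is at most $\sigma$, the objective $f$ is bounded below, and the method takes gradient steps with constant step size $\eta\le 1/L$. Put $\lambda=\log(1+\eta L)$. For $N_k=\lceil\exp\sqrt{2ak}\,\rceil$, the best almost sure bound on $\liminf\|\nabla f(x_k)\|$ is exactly $\sigma e^{-a/\lambda}$. For $N_k=\lceil\exp\sqrt{bk\log k}\,\rceil$ with $b>\lambda$, almost surely $f(x_k)$ converges and $\nabla f(x_k)\to0$. With $0<b<\lambda$, the objective can tend to $+\infty$ while the sampled gradients tend to zero. The Bayesian test of Deng and Ferris, adapted to gradient steps and run at their significance levels, accepts every step of these divergent runs. The examples are infinite-dimensional, and their first $T$ iterations can be reproduced in dimension $O(N_T\log N_T)$.

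**Keywords** sample-path method, variable sample size, common random numbers, algorithmic stability

## 1 Introduction

When a system is tuned by simulation, the same random inputs are commonly replayed for every candidate design. This sharpens the comparison between designs, but it also lets the optimizer adapt to the inputs that happen to have been drawn. We study this effect for the problem

$$\min_{x\in\mathbb H} f(x)=\mathbb E[F(x,\xi)],\tag{1.1}$$

where $\mathbb H$ is $\mathbb R^n$ or, more generally, a separable Hilbert space.

The *sample-path method* [15] fixes i.i.d. samples $\xi_1,\xi_2,\dots$ and works with

$$\hat f^N(x)=\frac1N\sum_{i=1}^NF(x,\xi_i).$$

The *Variable-Number Sample-Path* (VNSP) scheme of Deng and Ferris [3] takes step $k$ on $\hat f^{N_k}$. No sample is ever discarded, and $N_k$ increases only when a Bayesian test asks for it. Deng and Ferris contrast this with the growth rates prescribed by Homem-de-Mello [8].

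Their analysis meets the dependence of the iterates on the samples in two places. Their Assumption 4 postulates that the estimated Bayes risk is close to the true risk. The proof of their Theorem 1 applies a moment bound for fixed points to iterates computed from the same samples. That bound does not involve the dimension, which suggests our question: *how much growth of $N_k$ must be forced if a reused sample path is to be safe in every dimension?*

We answer it for the gradient iteration

$$x_{k+1}=x_k-\eta g_k,\qquad g_k=\nabla\hat f^{N_k}(x_k),\qquad 0<\eta\le1/L.\tag{1.2}$$

The problems have $L$-Lipschitz sample gradients, gradient noise at most $\sigma$, and an objective that is bounded below. The answer is governed by

$$\lambda=\log(1+\eta L)\qquad\text{and}\qquad a_k=\log N_k\cdot\log\frac{N_{k+1}}{N_k}.$$

Table 1 lists consequences of Theorems 1 and 2. Its middle column is the smallest constant that bounds $\liminf\|\nabla f(x_k)\|$ with probability 1 (w.p.1) for all such problems on all $\mathbb H$.

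**Table 1** Worst-case behavior of (1.2). Sample numbers are rounded up and are at least 3.

| $N_k$ | Best bound | $f(x_k)$ |
|---|---|---|
| $k^p$, $p>0$ | $\sigma$ | can tend to $+\infty$ |
| $\exp\sqrt{2ak}$, $a>0$ | $\sigma e^{-a/\lambda}$ | can tend to $+\infty$ |
| $\exp\sqrt{bk\log k}$, $0<b<\lambda$ | $0$ | can tend to $+\infty$ |
| $\exp\sqrt{bk\log k}$, $b>\lambda$ | $0$ | converges w.p.1, and $\nabla f(x_k)\to0$ |

With fresh samples at every iteration, $\sum1/N_k<\infty$ already gives the last row. The much higher threshold is therefore caused by reuse.

Earlier growth conditions concern consistency of the estimators [8] or efficiency of the recursion [13]. Reuse is usually handled by uniform convergence, which needs compactness or further structure. See [11] for structured infinite-dimensional problems and [5] for reuse within one trust region iteration. Marchant and Rubinstein [10] treat growing data sets under differential privacy, which the exact averages in (1.2) do not provide.

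Our tools come from learning theory. The upper bound uses algorithmic stability [2], specifically the growth recursion of Hardt, Recht and Singer [7]; Lei [9] relates stability to errors in gradients. A counting argument of the kind used in [4] then covers adaptively chosen sample numbers. Lower bounds for nonconvex problems appear in [17] for stability and in [12] for generalization. Gradient methods that overfit are constructed in [1,16]. From Schliserman, Sherman and Koren [16] we take the idea of recording the sample in the iterate and decoding it later, and from Feldman [6] the use of exponentially many separated directions.

These stability and overfitting results concern a sample of fixed size. Here new samples keep arriving, so the overfitting must be renewed forever, at the largest rate that $L$ allows, on an objective that is bounded below. To our knowledge, the resulting thresholds have not been identified before.

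Section 2 states the assumptions and the algorithm. Section 3 proves the convergence bounds, and Section 4 constructs the matching examples.

## 2 The Gradient VNSP Algorithm

We fix $L,\sigma>0$ and $0<\eta\le1/L$. The starting point $x_0$ is deterministic, and $F(x,\cdot)$ is integrable for each $x$.

**Assumption 1** *Each $F(\cdot,\xi)$ has an $L$-Lipschitz gradient, $\nabla f=\mathbb E[\nabla F(\cdot,\xi)]$, and $\|\nabla F(x,\xi)-\nabla f(x)\|\le\sigma$ for all $x$ and $\xi$.*

**Assumption 2** *The function $f$ is bounded below.*

We call a problem *regular* if, in addition, each $F(\cdot,\xi)$ is infinitely differentiable and both $\nabla F$ and $F-f$ are uniformly bounded. A regular problem satisfies the conditions that [3] places on $F$ (Assumptions 1, 2 and 6 there), with $\mathbb H$ in place of $\mathbb R^n$.

A *schedule* is a non-decreasing sequence of integers $N_k\ge3$, $k\ge0$. We write

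$$\ell_k=\log N_k,\qquad a_k=\ell_k(\ell_{k+1}-\ell_k),\qquad e_k=g_k-\nabla f(x_k).$$

### 2.1 The quadratic model

The step (1.2) minimizes the model $\hat f^{N_k}(x_k)+\langle g_k,s\rangle+\|s\|^2/(2\eta)$ and reduces it by $\eta\|g_k\|^2/2$. Its effect on $f$ is standard.

**Lemma 1** *Under Assumption 1,*

$$f(x_{k+1})\le f(x_k)-\tfrac\eta2\|\nabla f(x_k)\|^2+\tfrac\eta2\|e_k\|^2.$$

*Proof* Since $\eta L\le1$, we have $f(x_{k+1})\le f(x_k)-\eta\langle\nabla f(x_k),g_k\rangle+\frac\eta2\|g_k\|^2$. Complete the square. $\square$

### 2.2 The Bayesian test

For this model, with no trust region constraint, the sufficient reduction criterion (2.24) of [3] reads

$$\|g\|^2\ge2\kappa\|\nabla f(x_k)\|^2,\qquad g=\nabla\hat f^N(x_k),\tag{2.1}$$

where $0<\kappa<1/2$. As in [3], we give $\nabla f(x_k)$ the normal posterior with mean $g$ and covariance $\hat\Sigma/N$. Here $\hat\Sigma$ is the sample covariance of the $N$ gradients. The *Bayes risk* is the posterior probability that (2.1) fails. We use its exact value, whereas [3] estimates it by simulation.

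**Lemma 2** *Under Assumption 1, the Bayes risk is zero if $\hat\Sigma=0$. It never exceeds $\sqrt2\exp(-c_\kappa N\|g\|^2/\sigma^2)$, where $c_\kappa=((2\kappa)^{-1/2}-1)^2/6$.*

*Proof* Let $\zeta$ be centered normal with covariance $\hat\Sigma/N$. Failure requires $\|\zeta\|>((2\kappa)^{-1/2}-1)\|g\|$. The trace of $\hat\Sigma/N$ is at most $s=3\sigma^2/(2N)$. Diagonalization and Jensen's inequality give $\mathbb E\,e^{\|\zeta\|^2/(4s)}\le\mathbb E\,e^{Z^2/4}=\sqrt2$, with $Z$ standard normal. Apply Markov's inequality. $\square$

### 2.3 The core algorithm

**Algorithm 1** *Choose $x_0$, an integer $N_{-1}\ge3$, significance levels $\alpha_k\in(0,1)$, and integer-valued forcing rules $G_k(N)\ge N$. For $k=0,1,\dots$:*

1. *Set $N=G_k(N_{k-1})$.*
2. *Increase $N$ until the Bayes risk is at most $\alpha_k$.*
3. *Set $N_k=N$ and take the step (1.2).*

The scheme of [3] corresponds to $G_k(N)=N$, and its experiments use $\alpha_k=0.5\times0.98^k$.

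Comment 1: By the strong law and Lemma 2, Step 2 terminates w.p.1 unless $x_k$ is stationary. We therefore consider runs with infinitely many iterations.

## 3 Convergence Analysis of the Algorithm

A sample enters the iteration with weight about $1/N$, and each step can magnify its influence by $e^\lambda$. It therefore behaves like a fresh sample for about $\lambda^{-1}\log N$ steps. We show that the gradient error is controlled by the fraction of samples older than this.

**Lemma 3** (Pinelis [14, Theorem 3.5]) *If $\zeta_1,\dots,\zeta_B$ are independent, centered random vectors in $\mathbb H$ with $\|\zeta_i\|\le\sigma$, then*

$$Pr\Big(\Big\|\frac1B\sum_i\zeta_i\Big\|\ge r\Big)\le2e^{-Br^2/(2\sigma^2)}.$$

**Lemma 4** *Let Assumption 1 hold, and let $0<\theta<1/\lambda$, $\gamma=(1-\lambda\theta)/4$ and $0<\delta<1$. With probability at least $1-\delta$, simultaneously for all schedules and all $k$,*

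$$\|e_k\|\le\sigma\frac{N_{k-\lceil\theta\ell_k\rceil}}{N_k}+\sigma N_k^{-\gamma}\Big(6+\sqrt{(4k+6)\ell_k+2\log(1/\delta)}\Big).\tag{3.1}$$

*In this formula $N_m$ is read as $0$ for $m<0$.*

*Proof* Fix $k$ and deterministic numbers $N_0\le\dots\le N_k=N$. Put $\tau=\lceil\theta\log N\rceil$ and $B=\lceil N^{2\gamma}\rceil$. Divide the indices $i\le N$ with $i>\max(N_{k-\tau},N^{1-\gamma})$ into blocks of size $B$, leaving fewer than $B$ over. Since $\gamma<1/4$, at most $N_{k-\tau}+2N^{1-\gamma}$ indices $i\le N$ belong to no block. Each contributes at most $\sigma/N$ to $\|e_k\|$.

Consider one block. Let $x'_m$ be the iterates obtained when $F(\cdot,\xi_i)$ is replaced by $f$ for every $i$ in the block. Only the last $\tau-1$ steps before $x_k$ can use the block, and any step $m$ that uses it has $N_m>N^{1-\gamma}$. The two runs agree before these steps, and afterwards

$$\|x_{m+1}-x'_{m+1}\|\le(1+\eta L)\|x_m-x'_m\|+\eta\sigma BN^{\gamma-1}.$$

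Hence

$$\|x_k-x'_k\|\le\frac\sigma L\,BN^{\gamma-1}e^{\lambda(\tau-1)}\le\frac{2\sigma}LN^{-\gamma}.$$

The map $\nabla F(\cdot,\xi)-\nabla f$ is $2L$-Lipschitz, so its block averages at $x_k$ and $x'_k$ differ by at most $4\sigma N^{-\gamma}$.

The point $x'_k$ is independent of the block. By Lemma 3, the block average at $x'_k$ has norm at most

$$\sigma N^{-\gamma}\sqrt{(4k+6)\log N+2\log(1/\delta)},$$

except with probability $2\delta N^{-2k-3}$. If no block is exceptional, (3.1) follows.

For given $k$ and $N$ there are at most $N^k$ initial schedules, each with at most $N$ blocks. The total exceptional probability is thus at most $2\delta\sum_{N\ge3}\sum_{k\ge0}N^{-k-2}=\delta$. $\square$

The following function appears in both the upper and the lower bound:

$$\rho(\ell)=e^{-\theta a}\,\ell^{-\theta b}.\tag{3.2}$$

**Theorem 1** *Let Assumptions 1 and 2 hold. W.p.1 the following statements hold for the iteration (1.2) and all schedules at once, and hence for any rule that selects $N_k$.*

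*(a) $\liminf\|\nabla f(x_k)\|\le\sigma\exp(-\lambda^{-1}\liminf a_k)$.*

*(b) If $\liminf a_k/\log\ell_k>\lambda$, then $f(x_k)$ converges to a finite limit and $\sum_k\|\nabla f(x_k)\|^2<\infty$. In particular, every limit point of $\{x_k\}$ is stationary.*

*Proof* W.p.1, for each rational $\theta\in(0,1/\lambda)$, the conclusion of Lemma 4 holds with some $\delta$. Suppose that $a_k\ge a+b\log\ell_k$ for large $k$, where $a>0$ and $b\ge0$. We claim that

$$\|e_k\|\le(1+o(1))\,\sigma\rho(\ell_k).\tag{3.3}$$

Since $\ell_{k+1}^2-\ell_k^2\ge2a_k$, we have $k=O(\ell_k^2)$. The second term of (3.1) is therefore $o(\rho(\ell_k))$. Put $m=k-\lceil\theta\ell_k\rceil$. For those $k$ with $m<0$ or $\ell_m\le\ell_k-\sqrt{\ell_k}$, the first term is also $o(\rho(\ell_k))$. Along the remaining $k$ we have $m\to\infty$ and

$$\ell_k-\ell_m=\sum_{i=m}^{k-1}\frac{a_i}{\ell_i}\ge\theta(a+b\log\ell_m)=\theta(a+b\log\ell_k)-o(1).$$

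This proves (3.3).

(a) Lemma 1 and Assumption 2 imply $\liminf\|\nabla f(x_k)\|\le\limsup\|e_k\|$. If $\liminf a_k=0$, use $\|e_k\|\le\sigma$. Otherwise apply (3.3) with $b=0$, and let $a\uparrow\liminf a_k$ and $\theta\uparrow1/\lambda$.

(b) Since $\log\ell_k\ge\log\log3>0$, the hypothesis forces $\ell_k\to\infty$. We may then take $a=1$, some $b>\lambda$, and $\theta$ with $\theta b>1$. By (3.3), $\|e_k\|^2=O(k^{-\theta b})$, which is summable. By Lemma 1, the quantity $f(x_k)+\frac\eta2\sum_{i\ge k}\|e_i\|^2$ decreases by at least $\frac\eta2\|\nabla f(x_k)\|^2$ at step $k$. It is bounded below, and the assertions follow. $\square$

## 4 Worst-Case Examples

Throughout this section, $0<\epsilon<1$ and the schedule is deterministic, with

$$N_k\to\infty,\qquad\limsup a_k/\log\ell_k<\lambda.\tag{4.1}$$

In particular, $\ell_{k+1}-\ell_k\to0$. Write $\bar a=\limsup a_k$.

The example has one coordinate $t$ that serves as a clock, and $f$ eventually increases with $t$. The other coordinates form registers. At a prescribed time, each register records the current sample and translates it into a tiny vector. A local maximum then amplifies this vector until it can be read. From then on, the recorded samples report that the clock is running downhill.

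We first choose the parameters of (3.2).

- If $\bar a<\infty$, take $b=0$, $a>\bar a$ and $\theta>1/\lambda$ with $e^{-\theta a}\ge\sqrt{1-\epsilon}\,e^{-\bar a/\lambda}$.
- Otherwise take $a=1$, a number $b$ strictly between $\limsup a_k/\log\ell_k$ and $\lambda$, and $\theta\in(1/\lambda,1/b)$.

In both cases $\theta b<1$, and $a_k\le a+b\log\ell_k$ for large $k$. Next fix $L'<L$, $\sigma'<\sigma$, $h>0$ and an integer $p>4$ such that

$$\lambda':=\log(1+\eta L')>1/\theta,\qquad\sigma'(e^{-4h}-e^{-ph})>\sqrt{1-\epsilon}\,\sigma.\tag{4.2}$$

Two large constants remain. We choose $D>\max(4,2/h)$ first and the index $J$ of the first register last. Every property stated for large $j$ is taken to hold for all $j\ge J$. Constants $C$ do not depend on $D$, $J$, $j$ or $k$, while the symbols $O$ and $o$ may depend on $D$. Put $R=D^2$.

Let $\Theta$ be a smooth non-decreasing function equal to $0$ on $(-\infty,0]$ and to $1$ on $[1,\infty)$. On any Euclidean space put $\chi(z)=1-\Theta(10\|z\|-1)$. Thus $\chi=1$ for $\|z\|\le1/10$ and $\chi=0$ for $\|z\|\ge1/5$. Its first two derivatives are bounded in operator norm independently of the dimension.

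### 4.1 The clock

For $j\ge1$ define

$$s_j=(j-3)h+\log\rho(jh),\qquad m_j=\min\{k:\ell_k\ge s_j\},\qquad M_j=N_{m_j}.$$

Register $j$ will record $M_j$ samples at iteration $m_j$. We have $s_j\sim jh$, $s_{j+1}-s_j\to h$ and $s_j\le\log M_j=s_j+o(1)$.

The clock is a smoothed version of $D\ell_k$. Put $q=e^{-1/\sqrt D}$ and $\nu_i=\frac{1-q}{1+q}q^{|i|}$ for $i\in\mathbb Z$. Define

$$z_k=D\ell_k-\frac1{k+1}-\sum_{j:\,m_j\ge k}j^{-2},\qquad t_k=\sum_{i\in\mathbb Z}\nu_iz_{k+i},\qquad v_k=t_{k+1}-t_k,$$

where $z_k=z_0$ for $k<0$. Let $k_j$ be the first $k\ge0$ with $t_k>D(j-1)h$.

**Lemma 5** *The clock has the following properties.*

*(a) $t_k=D\ell_k+o(1)$ and $v_k=o(\rho(\ell_k))$.*

*(b) $q\le v_{k+1}/v_k\le1/q$.*

*(c) $3\sqrt D\,v_k\ge D(\ell_{k+1}-\ell_k)+(k+2)^{-2}+\sum_{j:\,m_j=k}j^{-2}$.*

*(d) $k_j-m_j\ge\theta s_j$ for large $j$.*

*Proof* We have $v_k=\sum_i\nu_id_{k+i}$, where $d_k=0$ for $k<0$ and otherwise

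$$d_k=z_{k+1}-z_k=D(\ell_{k+1}-\ell_k)+\frac1{(k+1)(k+2)}+\sum_{j:\,m_j=k}j^{-2}.$$

Part (b) follows from $q\le\nu_{i-1}/\nu_i\le1/q$, and (c) follows from $\nu_0\ge1/(3\sqrt D)$.

For large $k$ the last sum has at most one term, for which $j\sim\ell_k/h$. Also $\ell_k=O(k)$. Hence $d_k=O(\log\ell_k/\ell_k)=o(\rho(\ell_k))$. Since $\ell_k\ge1$ has bounded increments and $\theta b<1$, we have $\rho(\ell_{k+i})\le(1+C|i|)\rho(\ell_k)$ whenever $k+i\ge0$. Dominated convergence now gives $v_k/\rho(\ell_k)\to0$ and $t_k-z_k\to0$. This proves (a).

For large $j$, part (a) gives $\ell_{k_j}\ge(j-2)h$, while $\ell_{m_j}\le s_j+h$. Thus

$$\ell_{k_j}-\ell_{m_j}\ge\theta(a+b\log(jh)).$$

For $m_j\le k<k_j$ we have $s_j\le\ell_k\le jh$, and so $\ell_{k+1}-\ell_k\le(a+b\log(jh))/s_j$. Part (d) follows. $\square$

Each register uses four functions of the clock. Three of them are switches:

$$P_j(t)=\chi(j^3(t-t_{m_j})),\qquad Q_j(t)=\chi(j^3(t-t_{m_j+1})),\qquad\Gamma_j(t)=\Theta(t-t_{m_j}+1).$$

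For large $j$, parts (b) and (c) give $v_k\ge j^{-3}$ when $|k-m_j|\le1$. So $P_j$ equals $1$ near $t_{m_j}$ and $0$ near every other $t_k$. The same holds for $Q_j$ and $t_{m_j+1}$.

For large $j$, the functions $P_j$, $Q_j$ and $\Gamma_j'$ are supported within distance $1$ of $t_{m_j}$. Since $t_{m_{j+1}}-t_{m_j}\to Dh>2$, these supports are disjoint for different $j\ge J$.

The fourth function is

$$\psi_j(t)=\int_{-\infty}^t(\omega_j-\omega_{j+p}),\qquad\omega_j(t)=\Theta\Big(\frac t{Dh}-j+1\Big)-\Theta\Big(\frac t{Dh}-j\Big).$$

The $\omega_j$, $j\in\mathbb Z$, are nonnegative and sum to $1$, and $\omega_j(t)=0$ unless $|t/D-jh|<h$. Consequently $0\le\psi_j\le Dh$ and $\sum_j|\psi_j''|\le C/D$. Both $\psi_j$ and $\psi_j'$ vanish outside the interval

$$I_j=\big(D(j-1)h,\ D(j+p+1)h\big),$$

and each $t$ lies in at most $p+2$ such intervals. Put $\bar N_j=\lceil e^{(j+p+2)h}\rceil$. By Lemma 5, for large $j$,

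$$t_k\in I_j\quad\Longrightarrow\quad k\ge k_j>m_j\ \text{ and }\ M_j\le N_k\le\bar N_j.\tag{4.3}$$

### 4.2 The sample response function

**Lemma 6** *Let $1\le M\le K$ and $n=\lceil2M\log_2(2K+1)\rceil+1$. There are vectors $u_1,\dots,u_K\in\mathbb R^n$ with sum zero and norms at most $2$, and unit vectors $c_S\in\mathbb R^n$ indexed by the $M$-subsets of $\{1,\dots,K\}$, such that for $S\ne S'$,*

$$\Big\|\sum_{i\in S}u_i-\sum_{i\in S'}u_i\Big\|\ge\tfrac12,\qquad\|c_S-c_{S'}\|\ge\tfrac12.$$

*Proof* By volume, fewer than $2^n$ balls of radius $1/2$ cannot cover the unit ball. We can therefore choose the $u_i$ successively in the unit ball, each at distance at least $1/2$ from all signed sums of at most $2M-1$ earlier vectors. Indeed, there are at most $(2K+1)^{2M-1}<2^n$ such sums.

Considering the largest index in $S\triangle S'$ gives the first inequality. Subtracting the mean of the $u_i$ preserves it, because $|S|=|S'|$.

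In the same way, choose $\binom KM<2^{n-1}$ points at mutual distance at least $1/2$ in the unit ball of $\mathbb R^{n-1}$. Lifting them to the unit sphere of $\mathbb R^n$ gives the $c_S$. $\square$

Let $\xi$ be uniform on $[0,1)$. For each $j\ge J$, divide $[0,1)$ into $K_j=\bar N_j^3$ equal cells, and let $\iota_j(\xi)$ be the number of the cell containing $\xi$. Let $\mathcal E$ be the event that $\iota_j(\xi_1),\dots,\iota_j(\xi_{\bar N_j})$ are distinct for every $j\ge J$. For large $J$,

$$Pr(\mathcal E)\ge1-\sum_{j\ge J}1/\bar N_j\ge1-\epsilon.$$

Apply Lemma 6 to $(M_j,K_j)$ to obtain a dimension $n_j$ and vectors $u_i,c_S$, whose dependence on $j$ we suppress. The space $\mathbb H$ consists of the square-summable sequences

$$x=(t,(y_j,w_j)_{j\ge J}),\qquad t\in\mathbb R,\quad y_j,w_j\in\mathbb R^{n_j}.$$

Set

$$\delta_j=j^{-7},\qquad\mu_j=\delta_j/M_j,\qquad y_S=\mu_j\sum_{i\in S}u_i,\qquad\pi_j=M_j/K_j,\qquad r_j=(\log j)/j,$$

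$$\phi_j(r)=L'\,\Theta(R+1-r)\int_0^r\Theta(2-s/r_j)\,ds\qquad(r\ge0).$$

For large $j$ we have $0\le\phi_j\le2L'r_j$ and $|\phi_j'|\le L'$. Moreover $\phi_j(r)=L'r$ on $[0,r_j]$, $\phi_j\ge L'r_j$ on $[r_j,R]$, and $\phi_j=0$ on $[R+1,\infty)$.

The terms that record, translate, amplify and read are, in that order,

$$
\begin{aligned}
W_j(x,\xi)&=-\frac{\delta_j}\eta P_j(t)\,\chi(y_j)\,\langle u_{\iota_j(\xi)},y_j\rangle,\\
U_j(x)&=-\frac{\delta_j\mu_j}\eta Q_j(t)\,\chi\Big(\frac{w_j}{\mu_j}\Big)\sum_S\chi\Big(\frac{y_j-y_S}{\mu_j}\Big)\langle c_S,w_j\rangle,\\
V_j(w_j)&=-\int_0^{\|w_j\|}\phi_j(r)\,dr,\\
H_j(w_j,\xi)&=\sum_S\chi\Big(\frac{w_j}R-c_S\Big)\big(\mathbf 1\{\iota_j(\xi)\in S\}-\pi_j\big).
\end{aligned}
$$

By Lemma 6, the terms of each sum over $S$ have disjoint supports.

It remains to set the slope along the clock. Define

$$\Phi_k=\sigma'\sum_{j\ge J}\psi_j'(t_k)\Big(\frac{M_j}{N_k}-\pi_j\Big),\qquad\beta_k=\Phi_k-\frac{v_k}\eta.$$

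Let $A(t_0)=0$, let $A'(t)=\beta_0$ for $t\le t_0$, and let

$$A'(t)=\beta_k+(\beta_{k+1}-\beta_k)\,\Theta\big((t-t_k)/v_k\big)\qquad\text{for }t_k\le t\le t_{k+1}.$$

The problem is

$$f=A(t)+\sum_{j\ge J}\big(U_j+\Gamma_j(t)V_j\big),\qquad F=f+\sum_{j\ge J}\big(W_j-\sigma'\psi_j(t)H_j\big).\tag{4.4}$$

Only finitely many terms are nonzero on any set where $t$ is bounded above, so $F(\cdot,\xi)$ is smooth. The terms $W_j$ and $H_j$ have mean zero. Hence $\mathbb E F=f$ and $\mathbb E\nabla F=\nabla f$.

**Lemma 7** *For large $D$ and then large $J$, the problem (4.4) satisfies Assumptions 1 and 2 and is regular. As $t\to+\infty$, we have $f\to+\infty$ uniformly in the other coordinates. There is an index $k_*$ such that*

$$\beta_k\ge\sqrt{1-\epsilon}\,\sigma\rho(\ell_k)\qquad\text{for }k\ge k_*.\tag{4.5}$$

*Proof* We first bound the derivatives of each part of (4.4).

*The function $A$.* If $j$ contributes to $\Phi_k$ or $\Phi_{k+1}$, then $m_j\le k$ by (4.3). Its coefficient $M_j/N_k-\pi_j$ therefore lies in $[-1,1]$ and changes by at most $\ell_{k+1}-\ell_k$ from $k$ to $k+1$. By Lemma 5(c),

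$$|\Phi_{k+1}-\Phi_k|\le Cv_k/D+2\sigma(\ell_{k+1}-\ell_k)\le Cv_k/\sqrt D.$$

Lemma 5(b) gives a bound of the same form for $|v_{k+1}-v_k|$. Hence $|A''|\le C/\sqrt D$.

*The terms $W_j$ and $U_j$.* The term $W_j$ is $\delta_j$ times a function of $(j^3t,y_j)$ whose derivatives of orders $0$, $1$ and $2$ are bounded by $C$. The term $U_j$ is $\delta_j\mu_j^2$ times such a function of $(j^3t,y_j/\mu_j,w_j/\mu_j)$. Both terms and their first two derivatives are thus bounded by $C\delta_jj^6=C/j$. At most one $j$ contributes at any $t$.

*The terms $\Gamma_jV_j$.* The eigenvalues of $\nabla^2V_j$ are $-\phi_j'(r)$ and $-\phi_j(r)/r$, where $r=\|w_j\|$. So the blocks $\Gamma_j\nabla^2V_j$ form a block diagonal operator of norm at most $L'$. The remaining second derivatives involve $\Gamma_j'$ or $\Gamma_j''$. They occur for at most one $j$ and are bounded by $CRr_j$.

*The sum $Y=\sum_j\psi_jH_j$.* We have $-\pi_j\le H_j\le1$, $\|\nabla H_j\|\le C/R$ and $\|\nabla^2H_j\|\le C/R^2$. Hence

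$$\|\nabla^2Y\|\le C(1/D+1/R+D/R^2)\le C/D.$$

Put $\pi=\sup_{j\ge J}\pi_j$, which tends to $0$ as $J\to\infty$. Both $\sum_j\omega_jH_j$ and $\sum_j\omega_{j+p}H_j$ lie in $[-\pi,1]$, so $|\partial_tY|\le1+\pi$. The rest of $\nabla Y$ has norm at most $CD/R=C/D$.

Altogether, as $J\to\infty$,

$$\|\nabla^2F\|\le L'+C/\sqrt D+o(1),\qquad\|\nabla F-\nabla f\|\le\sigma'+C/D+o(1).$$

This gives Assumption 1. The difference $F-f$ is bounded. So is $\nabla F$, because $A'$ is bounded and $\sum r_j^2<\infty$.

We next prove (4.5), using $t_k/D=\ell_k+o(1)$. For large $k$, the indices in the following two statements are at least $J$:

$$
\begin{aligned}
\omega_j(t_k)\ne0&\quad\Longrightarrow\quad M_j/N_k\ge e^{s_j-\ell_k}\ge(e^{-4h}-o(1))\rho(\ell_k),\\
\omega_{j+p}(t_k)\ne0&\quad\Longrightarrow\quad M_j/N_k=e^{s_j-\ell_k+o(1)}\le e^{-ph}\rho(\ell_k).
\end{aligned}
$$

In both cases $\pi_j\le\bar N_j^{-2}=o(\rho(\ell_k))$. Therefore

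$$\Phi_k\ge\sigma'(e^{-4h}-e^{-ph}-o(1))\rho(\ell_k),$$

and (4.5) follows from (4.2) and Lemma 5(a).

By (4.5), $A(t)\ge ct^{1-\theta b}$ for some $c>0$ and all large $t$. Since $\Gamma_j(t)\ne0$ requires $j=O(t)$, the rest of $f$ is bounded in absolute value by

$$C+2L'(R+1)\sum_{j\le O(t)}r_j=O(\log^2t).$$

Thus $f\to+\infty$ uniformly. Where $t$ is bounded above, the rest of $f$ is bounded, and $A$ is bounded below because $\beta_0=-v_0/\eta<0$. This gives Assumption 2. $\square$

### 4.3 The iterates

Define radii $R_{j,k}$ by $R_{j,k}=0$ for $k\le m_j+1$, and

$$R_{j,m_j+2}=\delta_j\mu_j,\qquad R_{j,k+1}=R_{j,k}+\eta\phi_j(R_{j,k})\quad(k\ge m_j+2).$$

On $\mathcal E$, the set $S_j=\{\iota_j(\xi_i):i\le M_j\}$ has exactly $M_j$ elements.

**Lemma 8** *Let $J$ be large, and start (1.2) at $t=t_0$ with all registers zero. On $\mathcal E$, the coordinates of $x_k$ are*

$$t=t_k,\qquad y_j=\mathbf 1\{k>m_j\}\,y_{S_j},\qquad w_j=R_{j,k}\,c_{S_j}.\tag{4.6}$$

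*Moreover $\partial_tf(x_k)=\beta_k$, $\|g_k\|\ge v_k/\eta$ and $g_k\to0$.*

*Proof* The radii are non-decreasing in $k$. They never exceed $R+1$, because $\eta\phi_j(r)\le R+1-r$ on $[0,R+1]$. Starting from $\delta_j^2/M_j$, a radius is multiplied by $e^{\lambda'}$ at each step until it passes $r_j$. It then gains at least $\eta L'r_j$ per step until it reaches $R$. Counted from $m_j$, this takes at most

$$4+\frac{\log(M_j/\delta_j^2)}{\lambda'}+\frac R{\eta L'r_j}=\Big(\frac1{\lambda'}+o(1)\Big)s_j$$

steps. By (4.2) and Lemma 5(d), for large $j$,

$$R\le R_{j,k}\le R+1\qquad\text{for all }k\ge k_j.\tag{4.7}$$

We prove (4.6) by induction. It holds for $k=0$. Assume it for $k$, and examine the gradient of each term of (4.4) at $x_k$.

- $W_j$ vanishes near $x_k$ unless $k=m_j$. In that case its sample average equals $-\langle y_{S_j},y_j\rangle/\eta$ near $x_k$. The step moves $y_j$ from $0$ to $y_{S_j}$.
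- $U_j$ vanishes near $x_k$ unless $k=m_j+1$. In that case it equals $-\delta_j\mu_j\langle c_{S_j},w_j\rangle/\eta$ near $x_k$. The step moves $w_j$ from $0$ to $\delta_j\mu_jc_{S_j}$.
- $\Gamma_jV_j$ has zero gradient for $k\le m_j+1$, since then $w_j=0$. Afterwards $\Gamma_j(t_k)=1$ and $\Gamma_j'(t_k)=0$. Its only gradient component is then $-\phi_j(R_{j,k})c_{S_j}$, in the coordinate $w_j$.
- $\psi_jH_j$ has zero gradient unless $t_k\in I_j$. In that case (4.3), (4.7) and $R>10$ show that $H_j=\mathbf 1\{\iota_j(\xi)\in S_j\}-\pi_j$ near $x_k$. Since $M_j\le N_k\le\bar N_j$, its sample average on $\mathcal E$ is $M_j/N_k-\pi_j$. Only the clock component of the gradient is affected.

It follows that $\partial_tf(x_k)=\beta_k$ and that the clock component of $g_k$ is $\beta_k-\Phi_k=-v_k/\eta$. This proves (4.6) for $k+1$, together with the lower bound on $\|g_k\|$.

Finally, $v_k\to0$, and the contributions of $W_j$ and $U_j$ occur once each and are $O(\delta_j)$. For each $j$ we have $\phi_j(R_{j,k})\to0$, because the radii converge. Since $\phi_j\le2L'r_j$ and $\sum r_j^2<\infty$, dominated convergence gives $g_k\to0$. $\square$

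**Theorem 2** *Let a deterministic schedule satisfy (4.1), and let $0<\epsilon<1$. There are a regular problem on a separable Hilbert space, satisfying Assumptions 1 and 2, and a starting point such that, with probability at least $1-\epsilon$, the iteration (1.2) satisfies*

$$g_k\to0,\qquad f(x_k)\to+\infty,\qquad\liminf\|\nabla f(x_k)\|\ge(1-\epsilon)\,\sigma\exp(-\lambda^{-1}\limsup a_k).$$

*If $k^4\log(2/\alpha_k)=o(N_k)$, the problem can be chosen so that, on the same event, the Bayes risk is at most $\alpha_k$ at every iteration.*

*Proof* Take the problem (4.4) and the event $\mathcal E$. The displayed statements follow from Lemmas 7 and 8, from $t_k\to\infty$, and from the choice of $a$ and $\theta$. The third is trivial when $\bar a=\infty$.

Lemmas 5(c) and 8 give $\|g_k\|\ge(k+2)^{-2}/(3\eta\sqrt D)$. By Lemma 2, the Bayes risk is at most $\alpha_k$ beyond an index that does not depend on $J$. Choose $J$ so that $m_J$ exceeds this index. For $k<m_J$, all sample gradients at $x_k$ coincide, and the risk is zero. $\square$

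Theorems 1 and 2 give Table 1. In its first row $a_k\to0$, in its second $a_k\to a$, and in the last two $a_k/\log\ell_k\to b$. They also show how much growth must be added to the Bayesian test.

**Corollary 1** *Run Algorithm 1 with $G_k(N)=\lceil N(\log N)^{b/\log N}\rceil$.*

*(a) If $b>\lambda$, then under Assumptions 1 and 2, and for any significance levels, w.p.1 either the run halts at a stationary point, or $f(x_k)$ converges and $\nabla f(x_k)\to0$.*

*(b) If $0<b<\lambda$ and $\log(1/\alpha_k)$ grows at most polynomially, there is a regular problem on a separable Hilbert space for which $f(x_k)\to+\infty$ with probability at least $1-\epsilon$.*

*Proof* Every run has $a_k\ge b\log\ell_k$, so (a) follows from Comment 1 and Theorem 1(b). The schedule produced by $G_k$ alone has $a_k=b\log\ell_k+o(1)$ and grows faster than every polynomial. Apply Theorem 2 to this schedule. On $\mathcal E$, Step 2 never increases $N$, so the algorithm follows the schedule. $\square$

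Comment 2: When $a_k$ is bounded, the criterion (2.1) fails at all large $k$ on $\mathcal E$, even for significance levels at which the test accepts every step. The closeness of the Bayes risk to the true risk is thus a substantive assumption. This does not contradict the theorems of [3], which assume that closeness and concern interpolation models on $\mathbb R^n$.

**Corollary 2** *For each example in Theorem 2 and each $T$, the restriction of the problem to a subspace of dimension $O(N_T\log N_T)$ has, on $\mathcal E$, the same iterates, values and gradients for all $k\le T$. The implied constant does not depend on $T$.*

*Proof* Set $y_j=w_j=0$ whenever $m_j>T$. Restriction preserves the assumptions and regularity. The proof of Lemma 8 shows that $x_k$ and every $\nabla F(x_k,\xi)$ lie in this subspace for $k\le T$. Its dimension is $1+2\sum_{j\ge J,\ m_j\le T}n_j$. Here $n_j=O(M_j\log M_j)$, $M_j\le N_T$ and $M_{j+1}/M_j\to e^h>1$, which gives the bound. $\square$

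Comment 3: High dimension is essential. In $\mathbb R^n$ with bounded gradients, $x_k$ lies in a ball of radius $O(k)$. Applying Lemma 3 on a $1/N$-net of this ball, with a union bound over $k$ and $N$, gives the usual estimate $\|e_k\|=O\big(\sqrt{n\log(kN_k)/N_k}\big)$ w.p.1. The error therefore disappears once $N_k$ is large compared with $n\log(kN_k)$. Corollary 2 shows that it can persist while $N_k\log N_k$ is at most a constant multiple of $n$.

## 5 Conclusions

We have determined the growth needed for a dimension-free convergence guarantee when a sample path is reused by constant-step gradient iterations, with Lipschitz sample gradients, bounded gradient noise and an objective bounded below. The critical growth factor per iteration is asymptotically

$$1+\log(1+\eta L)\,\frac{\log\log N}{\log N}.$$

With a larger coefficient, the objective values converge and the gradients vanish, however the sample numbers are otherwise selected. With a smaller one, the true objective can diverge on an infinite-dimensional problem while the sampled gradients vanish and the Bayesian test is passed.

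Two cases are not covered. One is the critical value $b=\lambda$. The other is the interpolation-based trust region step used in [3]. That step need not depend continuously on the samples, so Lemma 4 does not apply to it.
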